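\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Betweenness Centrality : Short Proofs of a Directed\\ Path-Comparison Lower Bound and Two Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Betweenness centrality ranks the nodes of a network by their share of its shortest paths. Kintali showed that on directed graphs every path-comparison based algorithm for betweenness needs $\Omega(nm)$ comparisons. We give a short, self-contained proof. It determines the exact number of comparisons needed on the hard graphs, which improves the constant in his dense bound and corrects the constant in his sparse bound. We also give short proofs of his algebraic and parallel upper bounds, for connected undirected graphs with unit-cost arithmetic.
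\end{abstract}

\section{Introduction}

A node through which many shortest routes pass has a large influence on the traffic in a network. Betweenness centrality, due to Anthonisse \cite{rush} and Freeman \cite{freeman}, measures this influence. The standard algorithm, by Brandes \cite{brandes}, takes $O(nm+n^2\log n)$ time on a weighted graph with $n$ vertices and $m$ edges. It uses the weights only to decide which of two paths is lighter.

Kintali \cite{kintali} proved that on directed graphs no algorithm of this kind can avoid the term $nm$. His proof takes its weight functions, and the verification of their properties, from the lower bound of Karger, Koller and Phillips \cite{karger} for all-pairs shortest paths (APSP). That bound was recently matched by Kawarabayashi, Kohara and Masuda \cite{kkm}. Cantone and Savino \cite{cs} give versions of it in terms of the edges that lie on shortest paths.

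\subsection{Betweenness Centrality}

Let $G(V,E)$ be a simple graph with positive integer edge weights $W$. The weight of a path is the sum of its edge weights. We write $d(s,t)$ for the distance from $s$ to $t$, $\lambda_{st}$ for the number of shortest paths from $s$ to $t$, and $\lambda_{st}(v)$ for the number of these that contain $v$. In particular $\lambda_{ss}=1$. The \emph{dependency} of $s$ on $v\ne s$ and the \emph{betweenness} of $v$ are
\[
\delta_{s*}(v)=\sum_{t\ne s,v}\frac{\lambda_{st}(v)}{\lambda_{st}},
\qquad
BC(v)=\sum_{s\ne v}\delta_{s*}(v),
\]
where unreachable pairs contribute zero. The matrices of distances, path counts and dependencies are $D$, $\Lambda$ and $\Delta$, and $Diam(G)$ is the largest distance. Graphs are directed in Section~\ref{sec:lower}. In Sections~\ref{sec:alg} and~\ref{sec:par} they are undirected and connected, with $n\ge2$ vertices and $m$ edges, and arithmetic on numbers of any size has unit cost, as in \cite{brandes,kintali}.

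\subsection{Our Results}

Our main result is a short proof of the lower bound \cite[Theorems 2.2 and 2.3]{kintali}. We show that the complete three-layer digraph with layers of sizes $n$, $r+1$, $n$ requires exactly $n^2r$ path comparisons in the worst case. With $3n$ vertices this is $n^3-n^2$, where \cite{kintali} has $n^3/2$. With $2n+m/2n$ vertices and $m$ edges, where $m\ge4n$ and $2n$ divides $m$, it is $mn/2-n^2\ge mn/4$. The figure printed in \cite{kintali} for this case is $mn/2$. We do not prove that figure: we show that it is too large for this graph, and for every connected graph when $n=2$ and $m=8$. It becomes correct when one middle vertex is added, with its edges.

The graph and the adversary's plan come from \cite{karger}. The plan is to squeeze together the paths leaving one source and then lower one edge. What we simplify is its execution. In \cite{karger} the weights are multi-digit numerals with signed digits, and the order of the paths has to be checked again, by cases, after the digits are modified. Our weights are linear in the middle index, and the squeeze is a parameter on which the order visibly does not depend. One gap estimate then handles the lowered edge. The exact count comes from charging each comparison only to its heavier operand.

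The later sections, which are independent of the lower bound, treat the upper bounds of \cite{kintali} for connected undirected graphs with unit-cost arithmetic. For weights in $\{1,\dots,M\}$ we obtain the time bound $O(Mn^\omega Diam(G))$, with one polynomial identity in place of the induction over distances. Here $O(n^\omega)$ is the cost of multiplying $n\times n$ matrices. We also obtain the parallel bounds without randomness: $O(m)$ processors suffice for $O(n\log n)$ time, and for $O(n)$ time if the graph is unweighted.

\section{Lower Bounds}\label{sec:lower}

\begin{definition}{\sc Path-comparison based algorithm \cite{karger}}:
Such an algorithm knows the graph and may compute freely, but it learns about the weights only through \emph{comparisons}. In a comparison it names two paths and is told which is heavier, or that they tie.
\end{definition}

Algorithms are deterministic unless we say otherwise. For $n,r\ge1$, let $G_{n,r}$ have vertices $u_1,\dots,u_n$, $v_0,\dots,v_r$ and $w_1,\dots,w_n$, and all directed edges $(u_i,v_j)$ and $(v_j,w_k)$.

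\paragraph{The weights.}
Let $q=4r$. For parameters $\sigma_1,\dots,\sigma_n\in\{1,q\}$, give each path the weight
\[
\text{offset}\cdot q^2+\text{slope}\cdot j
\]
according to the following table. The first two rows define the edge weights, and the third row is their sum.
\[
\begin{array}{c|c|c}
\text{path}&\text{offset}&\text{slope}\\ \hline
(u_i,v_j)& i& q+\sigma_i\\
(v_j,w_k)& k(n+1)& -q\\
(u_i,v_j,w_k)& i+k(n+1)& \sigma_i
\end{array}
\]
Every edge weighs more than $q$. The term $\text{slope}\cdot j$ lies in $[-qr,2qr]$, so paths with different offsets are ordered by offset, with a gap of at least $q^2-3qr\ge q$. Paths with the same offset differ only in $j$, and their order is decided by the sign of their common slope. Hence:
\begin{enumerate}
\item[(a)] The order of the paths is strict and does not depend on the $\sigma_i$. The shortest path from each $u_i$ to each $w_k$ passes through $v_0$, so $BC(v_0)=n^2$.
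\item[(b)] If two distinct paths differ in weight by less than $q$, then both start at a vertex $u_i$ with $\sigma_i=1$.
\end{enumerate}

\paragraph{The adversary.}
Run a correct algorithm with all $\sigma_i=q$, and suppose that it makes fewer than $n^2r$ comparisons. Then some path $p=(u_a,v_b,w_c)$ with $b\ge1$ is never the heavier operand.

First set $\sigma_a=1$. By (a), no answer changes.

Next lower $W(v_b,w_c)$ by $r+1$, which is less than $q$. An answer can change only if the heavier operand contains this edge and the gap was less than $q$. By (b), such an operand starts at $u_a$, so it is $p$. Thus again no answer changes, and the algorithm still reports $BC(v_0)=n^2$.

But before the lowering $p$ was heavier than $(u_a,v_0,w_c)$ by only $b\le r$, so now it is lighter. Therefore $BC(v_0)<n^2$, a contradiction.

\medskip
Conversely, $r$ comparisons find all the lightest among the $r+1$ paths from $u_i$ to $w_k$, and no other pair of vertices is joined by two paths. We have proved the following.

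\begin{theorem}\label{thm:main}
For $n,r\ge1$, every path-comparison based algorithm that computes $BC(v_0)$ on $G_{n,r}$ makes at least $n^2r$ comparisons for some positive integer weights. This many comparisons suffice to compute the betweenness of all vertices of $G_{n,r}$.
\end{theorem}

Taking $r=n-1$, $r=m/2n-1$ and $r=m/2n$ gives the three parts below.

\begin{corollary}\label{cor:main}
Let $m\ge4n$ be a multiple of $2n$. There are directed graphs on which every path-comparison based algorithm for betweenness needs, in the worst case,
\begin{enumerate}
\item[(i)] $n^3-n^2\ge n^3/2$ comparisons, with $3n$ vertices (for $n\ge2$);
\item[(ii)] $mn/2-n^2\ge mn/4$ comparisons, with $2n+m/2n$ vertices and $m$ edges;
\item[(iii)] $mn/2$ comparisons, with one more vertex and $2n$ more edges than in (ii).
\end{enumerate}
\end{corollary}

For $n=1$ the bound $n^3/2$ holds as well, since a transitive triangle needs one comparison. This completes the proof of the lower bound. We add two remarks.

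\paragraph{Randomized algorithms.}
Suppose an algorithm errs with probability at most $\varepsilon<1/2$ on every input. Fix one of the $n^2r$ candidates $p$. For any coin tosses under which $p$ is never the heavier operand on the original input, the algorithm errs on that input or on the one modified for $p$. So $p$ is a heavier operand with probability at least $1-2\varepsilon$, and the expected number of comparisons is at least $(1-2\varepsilon)n^2r$.

\paragraph{The constant in the sparse case.}
Theorem 2.3 of \cite{kintali} asserts $mn/2$ comparisons with the vertex and edge counts of (ii). The count behind it gives at most $mn/4$, because there are $mn/2$ two-edge paths and a comparison has two operands. By Theorem~\ref{thm:main}, the true value for the graph used there is $mn/2-n^2$.

Nor can another connected graph always supply the printed figure. For $n=2$ and $m=8$ the figure is $8$, whereas $7$ comparisons suffice on any weakly connected digraph with $6$ vertices and $8$ edges. To see this, call two distinct paths \emph{rivals} if they have the same start, the same end and no other common vertex. A pair of rivals forms a cycle of the underlying undirected multigraph and is determined by that cycle. The cycle space has dimension $8-6+1=3$, so there are at most $7$ such pairs. Comparing them all identifies every shortest path, because a path fails to be shortest exactly when one of its subpaths has a lighter rival. Indeed, let $P$ be a minimal non-shortest subpath, and let $Q$ be a shortest path with the same ends. A common interior vertex would split $P$ into two shortest paths whose weights add up to that of $Q$, which is impossible. So $Q$ is a lighter rival of $P$.

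\section{An Algebraic Method}\label{sec:alg}

As in \cite{kintali}, the \emph{forward pass} computes $D$ and $\Lambda$, and the \emph{backward pass} computes $\Delta$. We store distances in exponents, an idea that goes back to Yuval \cite{yuval}. Kivim\"aki et al.\ \cite{rsp} use entrywise reciprocals in a similar way for a random-walk variant of betweenness.

\subsection{Forward Pass}

Let $A_c$ be the adjacency matrix of the edges of weight $c$, for $1\le c\le M$. Put
\[
N_0=I,\qquad N_l=\sum_{c=1}^{\min(l,M)}N_{l-c}\cdot A_c .
\]
Splitting off the last edge shows that $(N_l)_{st}$ counts the walks of weight $l$ from $s$ to $t$. The first $l$ for which this entry is nonzero is $d(s,t)$, and the entry is then $\lambda_{st}$. We stop when every pair has appeared, which happens at $l=Diam(G)$. This takes at most $M\cdot Diam(G)$ matrix products.

\subsection{Backward Pass}

Let $P(x)$ be the symmetric matrix with entries $\lambda_{st}x^{d(s,t)}$, and let $R(x)$ be its entrywise reciprocal.

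\begin{lemma}
For $s\ne v$, the function $f_{sv}(x)=P(x)_{sv}\,\bigl(R(x)\cdot P(x)\bigr)_{sv}$ is a polynomial of degree at most $2\,Diam(G)$, with constant term $1+\delta_{s*}(v)$.
\end{lemma}

\begin{proof}
We have
\[
f_{sv}(x)=\sum_{t\in V}\frac{\lambda_{sv}\lambda_{vt}}{\lambda_{st}}\;x^{d(s,v)+d(v,t)-d(s,t)} .
\]
Each exponent lies between $0$ and $2\,Diam(G)$. It is zero exactly when $v$ is on a shortest path from $s$ to $t$, and then $\lambda_{sv}\lambda_{vt}=\lambda_{st}(v)$. The term $t=v$ equals $1$, and the term $t=s$ has positive exponent.
\end{proof}

Let $K=2\,Diam(G)+1$. The $K$-th finite difference of $f_{sv}$ vanishes, so
\[
1+\delta_{s*}(v)=\sum_{x=1}^{K}(-1)^{x-1}\binom{K}{x}f_{sv}(x).
\]
For each $x$, we tabulate its powers up to $Diam(G)\le Mn$, and one matrix product gives all the values $f_{sv}(x)$. Summing the dependencies over $s$ gives the next theorem, which contains Theorems 3.6, 3.8 and 3.10 of \cite{kintali}.

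\begin{theorem}
For a connected undirected graph with weights in $\{1,\dots,M\}$, the matrices $D$, $\Lambda$, $\Delta$ and all betweenness values can be computed with $O(Mn^\omega Diam(G))$ unit-cost operations.
\end{theorem}

\section{A Deterministic Parallel Algorithm}\label{sec:par}

We use a CRCW PRAM with $O(m)$ processors, enough for one per vertex and one per direction of each edge. Simultaneous writes to a cell will always agree, so the algorithm runs in the OR model of \cite{kintali}. The ingredients are known. Running Dijkstra's algorithm from all sources at once is standard; see Lifshitz \cite{lifshitz}, who also computes distances in polylogarithmic time with more processors. The staggered breadth-first search is due to Holzer and Wattenhofer \cite{hw}. Pontecorvi and Ramachandran \cite{pr} compute unweighted betweenness in $O(n)$ rounds in a distributed model.

For each source $s$, we will list the vertices as $x_{s,1},\dots,x_{s,n}$ by nondecreasing distance from $s$. \emph{Round} $t$ consists of the \emph{tasks} $(s,x,y)$ in which $s\in V$, $x=x_{s,t}$ and $y$ is a neighbor of $x$. Tasks of one round have distinct pairs $(s,y)$. There are $2nm$ tasks in all, so we can cut the $n$ rounds into at most $3n$ \emph{batches} of at most $m$ tasks each.

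\subsection{Forward Pass}

\subsubsection{Distances in Unweighted Graphs}

In $O(n)$ time, build a spanning tree by parallel breadth-first search and let one processor walk around it. Let $\tau(s)<2n$ be the step at which the walk first visits $s$. Start a breadth-first search from each $s$ at time $2\tau(s)$, so that it reaches $v$ at time $2\tau(s)+d(s,v)<5n$. Two searches never reach a vertex at the same time, because for $s\ne s'$
\[
|d(s,v)-d(s',v)|\le d(s,s')\le|\tau(s)-\tau(s')|<2|\tau(s)-\tau(s')| .
\]
At each time, therefore, the processor of an edge $(v,y)$ has at most one search to pass from $v$ to $y$, and it does so if that search has not yet reached $y$. This gives $D$ in $O(n)$ time. One processor per source then bucket-sorts its row to obtain its list.

\subsubsection{Distances in Weighted Graphs}

Run Dijkstra's algorithm from every source $s$, and let $x_{s,t}$ be the $t$-th vertex it settles. Each source keeps the tentative distances of its unsettled vertices at the leaves of a complete binary tree. Every internal node records the least entry below it, with ties broken by vertex number.

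To begin round $t$, each source extracts its minimum $x_{s,t}$, and a parallel prefix sum of the degrees of these vertices numbers the tasks. In each batch, every processor finds its task $(s,x,y)$ by binary search and relaxes the edge $(x,y)$ for source $s$. The processors then climb from their leaves to the roots in lockstep, recomputing each node from its children. Starting a round and executing a batch each take $O(\log n)$ time, so we obtain $D$ and the lists in $O(n\log n)$ time.

\subsubsection{Path Counts}

Once the lists are known, all tasks can be tabulated in $O(n)$ time. Processor $t$ computes the prefix sums over $s$ of $\deg(x_{s,t})$, and processor $s$ records the position of each vertex in its list. The processor of edge $(x,y)$ then loops over $s$ and writes $(s,x,y)$ into its slot, which is given by the prefix sum and the position of $y$ among the neighbors of $x$. From now on a batch takes constant time.

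Write $x\to_s y$ if $(x,y)$ is an edge and $d(s,y)=d(s,x)+W(x,y)$. In that case $x$ precedes $y$ in the list of $s$. Start with $\Lambda=I$ and run the rounds in increasing order. Task $(s,x,y)$ adds $\lambda_{sx}$ to $\lambda_{sy}$ if $x\to_s y$. Every count is complete before it is used, so this computes $\Lambda$ in $O(n)$ time.

\subsection{Backward Pass}

If $y\to_s x$, then the number of shortest paths from $s$ to $z$ that use the edge $(y,x)$ is $(\lambda_{sy}/\lambda_{sx})\lambda_{sz}(x)$. Dividing by $\lambda_{sz}$ and summing over $x$ and $z$ gives Brandes's recurrence \cite{brandes}:
\[
\delta_{s*}(y)=\sum_{x\,:\,y\to_s x}\frac{\lambda_{sy}}{\lambda_{sx}}\bigl(1+\delta_{s*}(x)\bigr)\qquad(y\ne s).
\]
Start with $\Delta=0$ and run the rounds in decreasing order. If $y\ne s$ and $y\to_s x$, task $(s,x,y)$ adds the term for $x$ to $\delta_{s*}(y)$. Again every value is complete before it is used, and the time is $O(n)$. Finally, processor $v$ sums the dependencies on $v$. We obtain the following theorem, which contains Theorems 4.4--4.7 of \cite{kintali}.

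\begin{theorem}
For a connected undirected graph with positive weights, a deterministic CRCW PRAM with $O(m)$ processors and unit-cost arithmetic computes $D$, $\Lambda$, $\Delta$ and all betweenness values in $O(n\log n)$ time. If the graph is unweighted, the time is $O(n)$.
\end{theorem}

\section{Open Problems}

\begin{enumerate}
\item Our lower bound uses the fact that no path of $G_{n,r}$ has more than two edges. How many path comparisons does betweenness require on undirected graphs? The corresponding question for APSP was raised in \cite{karger}.
\item Theorem~\ref{thm:main} is exact for $G_{n,r}$. What is the best constant over all digraphs of a given size? In particular, for large $n$ and $4n\le m\le 2n^2$, does some other digraph with $2n+m/2n$ vertices and $m$ edges require $mn/2$ comparisons?
\end{enumerate}

\end{document}
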